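\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimum-Time Escape from a Moving and Randomly Disturbed Ball\\ for a Dubins Vehicle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a Dubins vehicle in $\R^n$, $n\ge2$, should leave a ball whose center is moved by a pursuer of bounded speed, when their relative position is disturbed by a L\'evy process. Molloy and Shames showed that turning away from the center at full rate is time-optimal for a fixed disc without noise. Using reflections and dynamic programming, we show that this feedback law remains optimal in the game whenever the disturbance is isotropic and unimodal, as Brownian motion and the isotropic stable processes are. Every closed-loop solution attains the minimax escape probability for all deadlines and all continuously varying radii at once. Closed-loop solutions exist under Brownian noise, and under any isotropic unimodal noise the sampled law is asymptotically optimal for monotone Lipschitz payoffs. The condition on the noise is sharp: for every other L\'evy process, the law is suboptimal for some speed, turn rate and initial state.
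\end{abstract}

\section{Introduction}
\label{sec:introduction}

A vehicle that has come too close to a hazard, or within range of a sensor, needs a rule for getting away. For a vehicle with constant speed and bounded turn rate, as in the model of \citet{Dubins1957}, the basic version of this problem was solved by \citet{MS2022}. They used Pontryagin's principle to show that the time-optimal way out of a fixed disc is to turn away from its center at full rate and then to follow a radius. In applications the center may move, possibly with the aim of preventing escape. The relative motion is also noisy, and it is often three-dimensional. In this paper we ask how much of this the turn-away law can tolerate before it stops being optimal.

The deterministic problem has been developed in several directions. \citet{WVP2024} also treat the disc, \citet{W2025} treat convex polygons, and \citet{Ruiz2025} replaces the Dubins car by a differential-drive robot. Stochastic problems for turn-limited vehicles are harder to solve exactly. In studies such as \citet{PY1981} and \citet{ABMT2013}, which concern capture and travel to a target, the optimal feedback is computed numerically.

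The closest work to ours is the prying pedestrian game of \citet{BMS2024}, developed further by \citet{BCMS2026}. There the center of the disc is an agile pursuer that is slower than the evader, and the evader's optimal strategy is again to turn away. That game is planar and free of noise, its radius is constant, and it is solved by constructing the optimal trajectories. To our knowledge, the optimality of the turn-away law has not been established under any nonzero noise.

Our main contribution is to determine exactly which L\'evy disturbances of the position preserve the optimality of this law, in every dimension $n\ge2$.
\begin{enumerate}[a)]
\item If the disturbance is isotropic unimodal, every closed-loop solution is minimax optimal against a pursuer with any speed bound (Theorem~\ref{thm:main}). This holds simultaneously for the escape probability at each deadline, for the mean escape time, and for all bounded, upper semicontinuous, nondecreasing functionals of the range over a finite horizon. For Lipschitz functionals, the sampled law attains the value in the limit of fast sampling.
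\item For every other L\'evy disturbance, both the law and its sampled versions are suboptimal for some parameters, even with no pursuer (Theorem~\ref{thm:converse}).
\item With no pursuer, a constant radius, and Brownian or zero noise, every control that minimizes the mean escape time obeys the law until escape (Corollary~\ref{cor:unique}). The planar noiseless case is the theorem of \citet{MS2022}.
\end{enumerate}
We construct exact closed-loop solutions for Brownian noise, and for the problem with neither noise nor pursuer. We do not compute the value or the pursuer's optimal strategy.

The proof rests on a partial order on the state space that is preserved by forward motion, turning, pursuit and noise. The supporting tools are classical. The reflection argument is that of two-point rearrangement \citep{BS2000,BuS2001}. Approximation by games with alternating moves follows \citet{FS1989}, and sampling a discontinuous feedback follows \citet{KS1988}. The idea of proving a bang-bang law optimal under noise without computing the value appears in \citet{Benes1976} and \citet{IW1977}.

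Section~\ref{sec:problem} sets up the game and Section~\ref{sec:solution} proves the results. Section~\ref{sec:geo} explains the geometry of the order, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}
\label{sec:problem}

Fix a dimension $n\ge2$, a speed $v>0$, a maximum turn rate $\omega>0$, a pursuer speed bound $\mu\ge0$, and the distribution of a L\'evy process $Z$ in $\R^n$. Let $x(t)\in\R^n$ be the position of the vehicle relative to the center of the ball, and let the unit vector $q(t)$ be its heading. Starting from a given state $(x_0,q_0)$, they satisfy
\begin{equation}
\label{eq:dyn}
x(t)=x_0+\int_0^t\bigl(vq(t')-\mu w(t')\bigr)\,dt'+Z(t),\qquad
q(t)=q_0+\omega\int_0^t u(t')\,dt',\qquad |q(t)|=1 .
\end{equation}
The vehicle chooses $u$ and the pursuer chooses $w$, with $|u|,|w|\le1$. Necessarily $u\perp q$ at almost all times.

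A \emph{play} is a solution of \eqref{eq:dyn} on a probability space with a filtration $(\mathcal F_t)$, where $u$ and $w$ are progressively measurable, $Z$ is adapted and c\`adl\`ag, and the increments of $Z$ after time $t$ are independent of $\mathcal F_t$. Our positive results need the following property of the noise \citep[cf.][]{Watanabe1983}.

\begin{assumption}
\label{as:unimodal}
The process $Z$ is \emph{isotropic unimodal}: for each $t>0$, the distribution of $Z(t)$ has the form $c_t\delta_0+\kappa_t(|y|)\,dy$ with $c_t\in[0,1]$ and $\kappa_t$ nonincreasing.
\end{assumption}

This includes $Z=\sigma W$, where $W$ is a standard Brownian motion and $\sigma\ge0$.

\paragraph{The feedback law.}
Write $\angle$ for the angle between two vectors. For a state $(x,q)$, define
\[
r\triangleq|x|,\qquad a\triangleq\ip{x}{q},\qquad x^\perp\triangleq x-aq,\qquad b\triangleq|x^\perp|,\qquad \psi\triangleq\angle(x,q)\in[0,\pi],
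\]
with $\psi\triangleq0$ if $x=0$. Thus $a=r\cos\psi$ and $b=r\sin\psi$. We put $s(x,q)\triangleq(r,a)$, and we write $s(t)$, $\psi(t)$ and so on for the values along a play. A play \emph{obeys the turn-away law} if, almost surely and for almost every $t$,
\begin{equation}
\label{eq:law}
u(t)=\frac{x^\perp(t)}{|x^\perp(t)|}\quad\text{when }0<\psi(t)<\pi,
\qquad
|u(t)|=1\quad\text{when }\psi(t)=\pi .
\end{equation}
Nothing is imposed when $\psi=0$, which allows sliding motion. In the plane, with heading angle $\theta$ and azimuth $\phi$, the first condition reads $\dot\theta=-\omega\sgn(\theta-\phi)$, the difference being wrapped to $(-\pi,\pi]$. This is the law of \citet{MS2022}.

Because \eqref{eq:law} is discontinuous, we also consider the \emph{sampled law} with period $h>0$. During $[kh,(k+1)h]$, it rotates the heading at a constant rate towards the direction of $x(kh)$, along a shortest great-circle arc, through the angle $\min\{\psi(kh),\omega h\}$. Ties are broken by any Borel rule.

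\paragraph{Payoffs.}
For a continuous radius $\rho:[0,\infty)\to(0,\infty)$, the escape time is
\[
T\triangleq\inf\Bigl\{t\ge0:\ \sup_{t'\le t}\bigl(r(t')-\rho(t')\bigr)\ge0\Bigr\}.
\]
We treat it as one member of a larger class of criteria. For a horizon $H>0$, let $D_H$ be the space of c\`adl\`ag paths $[0,H]\to\R^2$, ordered pointwise and componentwise. We use the Skorokhod metric
\[
d(y,\tilde y)\triangleq\inf_\lambda\max\bigl\{\|\lambda-\mathrm{id}\|,\ \|y\circ\lambda-\tilde y\|\bigr\},
\]
where $\lambda$ ranges over the increasing homeomorphisms of $[0,H]$ and $\|\cdot\|$ is the supremum over all times and components. A \emph{payoff} is a bounded, nondecreasing, upper semicontinuous function $\Phi:D_H\to\R$. The vehicle seeks to maximize $\E\Phi(s)$.

The running supremum in the definition of $T$ is right-continuous. Hence $\{T\le t\}=\{\sup_{[0,t]}(r-\rho)\ge0\}$, and for $t\le H$ this is a closed increasing subset of $D_H$. It follows that $\one\{T\le t\}$ and $-\min\{T,H\}$ are payoffs.

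\paragraph{The game.}
A \emph{pursuer strategy} $\beta$ samples the state at finitely many fixed times. It changes $w$ only at those times, to a Borel function of the samples taken so far. Define
\begin{equation}
\label{eq:value}
V(\Phi)\triangleq\inf_\beta\ \sup_{\text{plays following }\beta}\E\Phi(s).
\end{equation}
No way of steering can guarantee more than $V(\Phi)$, even against these simple pursuers. Our aim is to show that \eqref{eq:law} guarantees $V(\Phi)$ against every progressively measurable $w$. If $\mu=0$, then $V(\Phi)$ is the supremum of $\E\Phi(s)$ over all plays.

\section{Optimal Control Solution}
\label{sec:solution}

We first solve a game with alternating moves on a time grid, and then compare it with \eqref{eq:dyn}.

\subsection{Structure of Solution via Reflections}

Assumption~\ref{as:unimodal} is in force throughout this subsection. Call a bounded continuous function $f$ of the state \emph{monotone} if
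\[
s(x,q)\le s(\tilde x,\tilde q)\ \text{componentwise}\quad\Longrightarrow\quad f(x,q)\le f(\tilde x,\tilde q).
\]
Over a step of length $\tau$, the effects of forward motion, noise, pursuit and turning are described by the operators
\begin{align*}
\cA_\tau f(x,q)&\triangleq f(x+v\tau q,q), &
\cN_\tau f(x,q)&\triangleq\E f(x+Z(\tau),q),\\
\cP_\tau f(x,q)&\triangleq\min_{|m|\le\mu\tau}f(x-m,q), &
\cR_\tau f(x,q)&\triangleq\max_{|p|=1,\ \angle(p,q)\le\omega\tau}f(x,p).
\end{align*}

\begin{lem}
\label{lem:monotone}
If $f$ is monotone, then so are $\cA_\tau f$, $\cN_\tau f$, $\cP_\tau f$ and $\cR_\tau f$. If $f$ is also $L$-Lipschitz in $x$, then for all $x$ and all unit vectors $p,q$,
\begin{equation}
\label{eq:defect}
|\cR_\tau f(x,q)-f(x,p)|\le L|x|\,\bigl|\psi(x,p)-(\psi(x,q)-\omega\tau)_+\bigr| .
\end{equation}
\end{lem}

\begin{proof}
The operators preserve boundedness, continuity, and invariance under orthogonal maps applied to both $x$ and $q$. A monotone function has this invariance. It therefore suffices to compare states $(x,q)$ and $(\tilde x,q)$ with a common heading, where $x\ne\tilde x$, $|x|\le|\tilde x|$ and $\ip{x}{q}\le\ip{\tilde x}{q}$.

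\emph{Forward motion.} This sends $(r^2,a)$ to $(r^2+2v\tau a+v^2\tau^2,\ a+v\tau)$, which preserves the order.

\emph{Turning.} For fixed $x$, the value $f(x,p)$ is a nonincreasing function of $\psi(x,p)$. The maximum in $\cR_\tau f(x,q)$ is thus attained where $\psi(x,p)=(\psi(x,q)-\omega\tau)_+$. This turn keeps $r$ fixed and replaces $a$ by
\[
r\cos\bigl((\psi-\omega\tau)_+\bigr)=\max_{0\le\alpha\le\min\{\omega\tau,\pi\}}\Bigl(a\cos\alpha+\sqrt{r^2-a^2}\,\sin\alpha\Bigr).
\]
The right side is nondecreasing in $r$ for fixed $a$, and the left side is nondecreasing in $a$ for fixed $r$. Increasing first $r$ and then $a$ shows that $\cR_\tau f$ is monotone. Any change of $\psi$ at fixed $r$ can be produced by moving $x$ along a circle of radius $|x|$ with the heading fixed, and this gives \eqref{eq:defect}.

\emph{A reflection.} Put $\nu\triangleq(\tilde x-x)/|\tilde x-x|$ and $c\triangleq(|\tilde x|^2-|x|^2)/(2|\tilde x-x|)$. Our hypotheses say that $c\ge0$ and $\ip{\nu}{q}\ge0$. The map $y\mapsto\hat y\triangleq y-2(\ip{y}{\nu}-c)\nu$ is the reflection that exchanges $x$ and $\tilde x$. The half-space $\Pi\triangleq\{y:\ip{y}{\nu}\ge c\}$ consists of the points at least as close to $\tilde x$ as to $x$. For $y\in\Pi$,
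\[
|y|^2-|\hat y|^2=4c\bigl(\ip{y}{\nu}-c\bigr)\ge0,\qquad
\ip{y-\hat y}{q}=2\bigl(\ip{y}{\nu}-c\bigr)\ip{\nu}{q}\ge0 .
\]
Consequently,
\begin{equation}
\label{eq:reflect}
f(\hat y,q)\le f(y,q)\qquad\text{for all }y\in\Pi .
\end{equation}

\emph{Pursuit.} Let $|y-\tilde x|\le\mu\tau$. If $y\notin\Pi$, then $|y-x|\le\mu\tau$. If $y\in\Pi$, then $|\hat y-x|\le\mu\tau$ and \eqref{eq:reflect} applies. In both cases $\cP_\tau f(x,q)\le f(y,q)$. Minimizing over $y$ gives $\cP_\tau f(x,q)\le\cP_\tau f(\tilde x,q)$.

\emph{Noise.} Pairing each $y\in\Pi$ with $\hat y$, we obtain
\begin{multline*}
\cN_\tau f(\tilde x,q)-\cN_\tau f(x,q)=c_\tau\bigl(f(\tilde x,q)-f(x,q)\bigr)\\
+\int_\Pi\bigl(f(y,q)-f(\hat y,q)\bigr)\bigl(\kappa_\tau(|y-\tilde x|)-\kappa_\tau(|y-x|)\bigr)\,dy .
\end{multline*}
Every factor on the right is nonnegative.
\end{proof}

For the rest of this subsection, let $\Phi$ be a payoff that is $L$-Lipschitz for $d$, with $|\Phi|\le B$. Take a grid $0=t_0<\dots<t_N=H$ with steps $\tau_k\triangleq t_k-t_{k-1}\le h$. For $y_0,\dots,y_N\in\R^2$, let $F(y_0,\dots,y_N)$ be the value of $\Phi$ on the path that equals $y_k$ on $[t_k,t_{k+1})$ and $y_N$ at $H$. Then $F$ is nondecreasing and $L$-Lipschitz in the maximum norm. Define, backwards in $k$,
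\begin{align}
U_N(y_0,\dots,y_{N-1};x,q)&\triangleq F\bigl(y_0,\dots,y_{N-1},s(x,q)\bigr),\notag\\
U_{k-1}(y_0,\dots,y_{k-2};x,q)&\triangleq
\bigl[\cA_{\tau_k}\cN_{\tau_k}\cP_{\tau_k}\cR_{\tau_k}U_k(y_0,\dots,y_{k-1};\cdot)\bigr](x,q)\Big|_{y_{k-1}=s(x,q)} .
\label{eq:dp}
\end{align}
We abbreviate $U_0(x_0,q_0)$ to $U_0$. We also put $K\triangleq|x_0|+(v+\mu)H+\sup_{t\le H}|Z(t)|$. This finite random variable bounds $r$ on $[0,H]$, and its distribution is the same in all plays.

\begin{lem}
\label{lem:dp}
\begin{enumerate}[a)]
\item Each $U_k(y;x,q)$ is bounded by $B$ in absolute value, nondecreasing in $y$, and monotone in $(x,q)$. Moreover,
\[
|U_k(y;x,q)-U_k(\tilde y;\tilde x,q)|\le L\max\{\|y-\tilde y\|,|x-\tilde x|\}.
\]
\item There is a function $\eta$ with $\eta(h)\to0$ as $h\to0$ such that, for all plays and all grids with steps at most $h$,
\[
\E\bigl|\Phi(s)-F(s(t_0),\dots,s(t_N))\bigr|\le\eta(h).
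\]
\end{enumerate}
\end{lem}

\begin{proof}
For a), use backward induction. The four operators preserve inequalities between functions, and they preserve monotonicity by Lemma~\ref{lem:monotone}. They preserve the Lipschitz estimate because the shifts and headings over which they average or optimize do not depend on $(y,x)$. The substitution $y_{k-1}=s(x,q)$ preserves all the properties, since $s$ defines the order and $\|s(x,q)-s(\tilde x,q)\|\le|x-\tilde x|$.

For b), fix $\varepsilon>0$. Since $Z$ is c\`adl\`ag, with probability tending to one as $h\to0$ there is a partition $0=\sigma_0<\dots<\sigma_J=H$, with gaps in $(h,\varepsilon]$, such that $Z$ oscillates by at most $\varepsilon$ on each $[\sigma_{j-1},\sigma_j)$. This probability does not depend on the play or the grid. On each of these intervals, $s$ oscillates by at most $(1+v+\mu+\omega K)\varepsilon$.

Let $\bar\sigma_j$ be the first grid point at or after $\sigma_j$. These points increase strictly, and the piecewise linear map $\lambda$ with $\lambda(\bar\sigma_j)=\sigma_j$ has $\|\lambda-\mathrm{id}\|\le h$. For $t\in[\bar\sigma_{j-1},\bar\sigma_j)$, both $\lambda(t)$ and the last grid point at or before $t$ lie in $[\sigma_{j-1},\sigma_j)$. The distance $d$ between $s$ and its sampled step path is therefore at most $(1+v+\mu+\omega K)\varepsilon$. As $\Phi$ is bounded and Lipschitz and $\varepsilon$ is arbitrary, b) follows.
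\end{proof}

The next lemma shows that the pursuer can hold the payoff down to about $U_0$.

\begin{lem}
\label{lem:upper}
For every grid with steps at most $h$, we have $V(\Phi)\le U_0+\eta(h)+L(v\omega H+\mu)h$.
\end{lem}

\begin{proof}
At each time $t_k$, $k\ge1$, the pursuer will choose a displacement $m_k$ with $|m_k|\le\mu\tau_k$. It carries this out with a delay, taking $\mu w=m_k/\tau_k$ on $[t_{k-1}+h,t_k+h)$, and $w=0$ outside these intervals. This is causal because $t_{k-1}+h\ge t_k$. Define
\[
\xi_k\triangleq x(t_k)+\mu\int_0^{t_k}w\,dt-\sum_{j=1}^k m_j,\qquad q_k\triangleq q(t_k),\qquad y_k\triangleq s(\xi_k,q_k),
\]
and $f_k\triangleq U_k(y_0,\dots,y_{k-1};\cdot)$. Then $\xi_0=x_0$. Since $\sum_{j\le k}m_j=\mu\int_0^{t_k+h}w\,dt$, we also have $|\xi_k-x(t_k)|\le\mu h$.

The point $\zeta_k\triangleq\xi_k+m_k$ is determined by the samples before $m_k$ is chosen. Let $m_k$ be the lexicographically first minimizer of $\cR_{\tau_k}f_k(\zeta_k-m,q_{k-1})$ over $|m|\le\mu\tau_k$. This defines a pursuer strategy. In any play that follows it,
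\[
\zeta_k=\xi_{k-1}+v\tau_kq_{k-1}+Z(t_k)-Z(t_{k-1})+\chi_k,\qquad
\chi_k\triangleq v\int_{t_{k-1}}^{t_k}(q(t)-q_{k-1})\,dt ,
\]
where $|\chi_k|\le v\omega h\tau_k$. As $\angle(q_k,q_{k-1})\le\omega\tau_k$,
\[
f_k(\xi_k,q_k)\le\cR_{\tau_k}f_k(\xi_k,q_{k-1})=\cP_{\tau_k}\cR_{\tau_k}f_k(\zeta_k,q_{k-1})
\le\cP_{\tau_k}\cR_{\tau_k}f_k(\zeta_k-\chi_k,q_{k-1})+Lv\omega h\tau_k .
\]
The variables $y_0,\dots,y_{k-1}$, $\xi_{k-1}$ and $q_{k-1}$ are $\mathcal F_{t_{k-1}}$-measurable, and the increment of $Z$ is independent of $\mathcal F_{t_{k-1}}$. Hence \eqref{eq:dp} gives
\[
\E\bigl[f_k(\xi_k,q_k)\mid\mathcal F_{t_{k-1}}\bigr]\le f_{k-1}(\xi_{k-1},q_{k-1})+Lv\omega h\tau_k .
\]
Summing over $k$ yields $\E F(y_0,\dots,y_N)\le U_0+Lv\omega Hh$. Replacing each $y_k$ by $s(t_k)$ changes $F$ by at most $L\mu h$ in total, and Lemma~\ref{lem:dp}b) finishes the proof.
\end{proof}

In the other direction, the vehicle obtains about $U_0$ if its heading stays close to a sequence that nearly makes the optimal turn at each step.

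\begin{lem}
\label{lem:lower}
Consider any play and any grid with steps at most $h$, and write $x_k\triangleq x(t_k)$. Let $p_0=q_0,p_1,\dots,p_N$ be random unit vectors such that $p_k$ is $\mathcal F_{t_k}$-measurable and $\angle(p_k,q(t_k))\le\omega h$. Put
\begin{equation}
\label{eq:Delta}
\Delta\triangleq\sum_{k=1}^N\bigl|\psi(x_k,p_k)-(\psi(x_k,p_{k-1})-\omega\tau_k)_+\bigr| .
\end{equation}
Each term of this sum is at most $4\omega h$, and for every $\varepsilon>0$,
\[
\E\Phi(s)\ge U_0-\eta(h)-2Lv\omega Hh-\varepsilon-2B\,\Prob\bigl(LK(\Delta+\omega h)>\varepsilon\bigr).
\]
\end{lem}

\begin{proof}
The $k$th term is at most $\angle(p_k,p_{k-1})+\omega\tau_k\le4\omega h$. Now put $y_k\triangleq s(x_k,p_k)$ and $f_k\triangleq U_k(y_0,\dots,y_{k-1};\cdot)$, and define
\[
M_k\triangleq f_k(x_k,p_k),\qquad G_k\triangleq\cR_{\tau_k}f_k(x_k,p_{k-1}),\qquad S_k\triangleq\sum_{j=1}^k(G_j-M_j).
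\]
By \eqref{eq:defect}, $|S_k|\le LK\Delta$. By \eqref{eq:dyn},
\[
x_k=x_{k-1}+v\tau_kp_{k-1}+Z(t_k)-Z(t_{k-1})-m_k+\chi_k
\]
for some $m_k$ and $\chi_k$ with $|m_k|\le\mu\tau_k$ and $|\chi_k|\le2v\omega h\tau_k$. Therefore
\[
G_k\ge\cP_{\tau_k}\cR_{\tau_k}f_k\bigl(x_{k-1}+v\tau_kp_{k-1}+Z(t_k)-Z(t_{k-1}),\,p_{k-1}\bigr)-2Lv\omega h\tau_k ,
\]
and \eqref{eq:dp} gives $\E[G_k\mid\mathcal F_{t_{k-1}}]\ge M_{k-1}-2Lv\omega h\tau_k$. Since $M_k+S_k=G_k+S_{k-1}$, the sequence $M_k+S_k+2Lv\omega ht_k$ is a bounded submartingale that starts at $U_0$.

Let $k^*$ be the first $k$ with $S_k>\varepsilon$, or $N$ if there is none. Optional stopping gives
\[
\E[M_{k^*}+S_{k^*}]\ge U_0-2Lv\omega Hh .
\]
Write $F_s\triangleq F(s(t_0),\dots,s(t_N))$ and note that $|M_N-F_s|\le LK\omega h$. If $LK(\Delta+\omega h)\le\varepsilon$, then $k^*=N$ and $M_{k^*}+S_{k^*}\le F_s+\varepsilon$. In every case,
\[
M_{k^*}+S_{k^*}=G_{k^*}+S_{k^*-1}\le B+\varepsilon\le F_s+2B+\varepsilon .
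\]
Taking expectations and using Lemma~\ref{lem:dp}b) gives the claim.
\end{proof}

\subsection{Main Result}

It remains to find grids and vectors $p_k$ for which the turn-away law makes $\Delta$ small.

\begin{thm}
\label{thm:main}
Suppose that Assumption~\ref{as:unimodal} holds. Let $n\ge2$, $v,\omega>0$, $\mu\ge0$ and $(x_0,q_0)$ be arbitrary.
\begin{enumerate}[a)]
\item Every play that obeys \eqref{eq:law}, whatever its pursuer control $w$, satisfies
\[
\E\Phi(s)\ge V(\Phi)
\]
for every horizon and every payoff $\Phi$. In particular, for every continuous radius $\rho$ and every $t>0$, its escape time $T^*$ satisfies
\begin{equation}
\label{eq:escape}
\Prob(T^*\le t)\ge\inf_\beta\ \sup_{\text{plays following }\beta}\Prob(T\le t),
\qquad
\E T^*\le\sup_\beta\ \inf_{\text{plays following }\beta}\E T .
\end{equation}
\item For every Lipschitz payoff $\Phi$, the infimum of $\E\Phi(s)$ over all plays that use the sampled law with period $h$ tends to $V(\Phi)$ as $h\to0$.
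\end{enumerate}
\end{thm}

\begin{proof}
We begin with b). Take the grid formed by $H$ and the multiples of $h$ in $[0,H)$. Let $p_0=q_0$, $p_N=q(H)$, and $p_k=q(t_k+h)$ for $0<k<N$. Under the sampled law, $p_k$ is known at time $t_k$, and all terms of \eqref{eq:Delta} other than the first and last vanish. Thus $\Delta\le8\omega h$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} now give
\begin{equation}
\label{eq:sampled}
\E\Phi(s)\ge U_0-o(1)\ge V(\Phi)-o(1)
\end{equation}
as $h\to0$, uniformly over these plays. On the other hand, the sampled law can be played against any $\beta$ by solving \eqref{eq:dyn} from one sampling time to the next. The infimum is therefore at most $V(\Phi)$, which proves b).

For a), suppose first that $\Phi$ is Lipschitz, and fix a play that obeys \eqref{eq:law}. The random set $I\triangleq\{t:\psi(t)=\pi\}$ may have positive measure, since a nearby pursuer can stay directly ahead of a turning vehicle. On this set we extrapolate the heading. For $t\ge h$, define
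\[
p^h(t)\triangleq
\begin{cases}
q(t), & t\notin I,\\
2\ip{q(t)}{q(t-h)}\,q(t)-q(t-h), & t\in I .
\end{cases}
\]
This is an $\mathcal F_t$-measurable unit vector within angle $\omega h$ of $q(t)$. For $t\ge2h$, put
\[
\delta^h(t)\triangleq\bigl|\psi(x(t),p^h(t))-\bigl(\psi(x(t),p^h(t-h))-\omega h\bigr)_+\bigr|\le4\omega h .
\]
Fix a sample path and a time $t>0$ at which $\dot q(t)=\omega u(t)$ and \eqref{eq:law} holds. We claim that $\delta^h(t)=o(h)$ as $h\to0$ through values with $\one_I(t-h)=\one_I(t)$. There are three cases.
\begin{itemize}
\item If $\psi(t)=0$, then $\psi(x(t),q(t-h))\le\omega h$, so $\delta^h(t)=0$.
\item If $0<\psi(t)<\pi$, then by \eqref{eq:law} the map $t'\mapsto\psi(x(t),q(t'))$ has derivative $-\omega$ at $t'=t$. Hence $\psi(x(t),q(t-h))=\psi(t)+\omega h+o(h)$.
\item If $\psi(t)=\pi$, we use $q(t-jh)=q(t)-jh\omega u(t)+o(h)$ for $j=1,2$. The inner products in the definition of $p^h$ are $1-O(h^2)$, so $p^h(t)=q(t)+h\omega u(t)+o(h)$ and $p^h(t-h)=q(t)+o(h)$. As $|u(t)|=1$, the angles of these two vectors with $x(t)$ are $\pi-\omega h+o(h)$ and $\pi-o(h)$.
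\end{itemize}
This proves the claim. Translation is continuous in $L^1$, so $\int_{2h}^H|\one_I(t)-\one_I(t-h)|\,dt\to0$ on every sample path. Bounded convergence, in time and then in the sample path, now gives
\begin{equation}
\label{eq:average}
\E\,\frac1h\int_{2h}^H\delta^h(t)\,dt\longrightarrow0 .
\end{equation}

For $c\in(0,h)$, consider the grid formed by $0$, $H$, and the points $c+jh<H$ with $j\ge0$. Set $p_k=p^h(t_k)$ if $h\le t_k<H$, and $p_k=q(t_k)$ otherwise. The terms of \eqref{eq:Delta} with $2h\le t_k<H$ equal $\delta^h(t_k)$, and there are at most three other terms. The average of $\E\Delta$ over $c\in(0,h)$ is therefore at most $12\omega h$ plus the left side of \eqref{eq:average}. We can thus choose deterministic offsets $c=c(h)$ for which $\E\Delta\to0$. Applying Lemmas~\ref{lem:lower} and~\ref{lem:upper} on these grids, and letting $h\to0$ and then $\varepsilon\to0$, we obtain $\E\Phi(s)\ge V(\Phi)$.

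For a general payoff, put $\Phi_j(y)\triangleq\sup_{z\in D_H}\bigl(\Phi(z)-j\,d(y,z)\bigr)$. These functions are uniformly bounded and $j$-Lipschitz, and they decrease to $\Phi$ by upper semicontinuity. They are also nondecreasing in $y$. Indeed, let $y\le\tilde y$, and take any $z$ and $\lambda$. The path $\tilde z\triangleq z+(\tilde y-y)\circ\lambda$ satisfies $\tilde z\ge z$ and $\tilde y\circ\lambda-\tilde z=y\circ\lambda-z$, which implies $\Phi_j(\tilde y)\ge\Phi_j(y)$. Hence
\[
\E\Phi(s)=\lim_j\E\Phi_j(s)\ge\liminf_jV(\Phi_j)\ge V(\Phi).
\]
Finally, \eqref{eq:escape} follows by taking $\Phi=\one\{T\le t\}$, and by taking $\Phi=-\min\{T,H\}$ and letting $H\to\infty$.
\end{proof}

Part a) applies to any closed-loop solution, so uniqueness of solutions is not needed. The next lemma supplies solutions in two basic cases.

\begin{lem}
\label{lem:exist}
A play obeying \eqref{eq:law} exists in each of the following cases:
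\begin{enumerate}[a)]
\item $Z=0$ and $\mu=0$, in which case it can be chosen with $\psi(t)<\pi$ for all $t>0$;
\item $Z=\sigma W$ with $\sigma>0$, against any given pursuer strategy $\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
In case a), go straight if $\psi(0)=0$. Otherwise choose $u(0)\perp q_0$ according to \eqref{eq:law}, and follow the circle of radius $v/\omega$ centered at $x_0+(v/\omega)u(0)$. The origin lies in the plane of this circle. It is outside the circle because $x_0\ne0$ and $\ip{x_0}{u(0)}\ge0$. Along the circle, $\dot\psi=-\omega-(v/r)\sin\psi\le-\omega$ until $\psi=0$. From that time on, go straight.

In case b), we work in a frame attached to the vehicle. Let $e_1,\dots,e_n$ be the standard basis, and let $O_0$ be an orthogonal matrix with $O_0e_1=q_0$. On canonical Wiener space, with coordinate process $\bar W$, put $z\triangleq O_0^\top x_0+\sigma\bar W$. Let $\gamma(z)$ be the normalized projection of $z$ onto $e_1^\perp$, or $e_2$ if that projection vanishes, and let $J(z)\triangleq\gamma(z)e_1^\top-e_1\gamma(z)^\top$. The linear equation $\dot O=\omega OJ(z)$, $O(0)=O_0$, has an adapted orthogonal solution. Put
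\[
x\triangleq Oz,\qquad q\triangleq Oe_1,\qquad u\triangleq O\gamma(z).
\]
Then $\dot q=\omega u$ and \eqref{eq:law} holds. Define $w$ by $\beta$, and define $Z$ by \eqref{eq:dyn}. Then
\[
dZ=O\,(\sigma\,d\bar W-g\,dt),\qquad g\triangleq ve_1-\mu O^\top w-\omega J(z)z,\qquad |g|\le v+\mu+\omega|z| .
\]
Girsanov's theorem applies to progressively measurable drifts of linear growth \citep[Corollaries 3.5.2 and 3.5.16]{KaS1991}. It gives a probability measure under which $\bar W-\sigma^{-1}\int g\,dt$ is a Brownian motion. Under that measure, $Z/\sigma$ is a Brownian motion by L\'evy's characterization.
\end{proof}

Without a pursuer, Theorem~\ref{thm:main} yields a comparison of entire paths. Under Brownian or zero noise, this comparison shows that the law is also necessary for optimality.

\begin{cor}
\label{cor:unique}
Suppose that $\mu=0$ and that Assumption~\ref{as:unimodal} holds.
\begin{enumerate}[a)]
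\item Let $s^*$ come from a play obeying \eqref{eq:law}, and let $s$ come from any play. The two processes can be coupled so that, almost surely, $r(t)\le r^*(t)$ and $a(t)\le a^*(t)$ for all $t\ge0$. Under this coupling, $T^*\le T$ for every radius.
\item Let $Z=\sigma W$ with $\sigma\ge0$, and let $\rho>|x_0|$ be constant. Every play that minimizes $\E T$ satisfies \eqref{eq:law} almost surely for almost every $t<T$.
\end{enumerate}
\end{cor}

\begin{proof}
We use Strassen's theorem in the form given by \citet[Theorem 1]{KKO1977}. If two probability measures on a Polish space with a closed partial order satisfy $P(C)\le P^*(C)$ for all closed increasing sets $C$, then they have a coupling supported on the ordered pairs. The order on $D_H$ is closed, and the indicator of a closed increasing set is a payoff. Theorem~\ref{thm:main} therefore gives an ordered coupling on each $[0,H]$.

Extend these couplings to joint distributions of the values of $s$ and $s^*$ at all rational times. They have fixed marginals and so are tight. Any limit point as $H\to\infty$ is ordered at every rational time, and right-continuity gives a).

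For b), take the play of Lemma~\ref{lem:exist} as the starred play. Going straight gives $\E T\le2\rho/v$, so a minimizing play has $\E T=\E T^*<\infty$. For both plays, It\^o's formula for $r^2$ and for $a$ gives
\begin{equation}
\label{eq:ito}
\rho^2-|x_0|^2=\E\int_0^T(2va+n\sigma^2)\,dt,\qquad
\E a(T)-a(0)=\E\int_0^T\bigl(v+\omega\ip{x}{u}\bigr)\,dt .
\end{equation}
The stochastic integrals have mean zero because their integrands are bounded up to $T$ and $\E T<\infty$. Also, $\ip{x}{u}=\ip{x^\perp}{u}\le b$, with equality under \eqref{eq:law}.

Under the coupling of a), equality of the means forces $T=T^*$. The first identity in \eqref{eq:ito} and continuity then force $a=a^*$ on $[0,T]$, and hence $b\le b^*$ there. Comparing the second identity for the two plays gives
\[
\E\int_0^T\ip{x}{u}\,dt=\E\int_0^{T^*}b^*\,dt\ge\E\int_0^Tb\,dt .
\]
Thus $\ip{x^\perp}{u}=b$ for almost every $t<T$, which is the first condition in \eqref{eq:law}.

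For the second condition, we show that $\{t<T:\psi(t)=\pi\}$ is almost surely a null set. If $\sigma=0$, then $a=a^*$ implies $r=r^*$, so $\psi=\psi^*<\pi$ on $(0,T]$. If $\sigma>0$, fix $t>h>0$ and an $\mathcal F_{t-h}$-measurable unit vector $\nu\perp q(t-h)$. The event $\{b(t)=0,\ r(t)\le\rho\}$ implies $|\ip{x(t)}{\nu}|\le\rho\omega h$. Given $\mathcal F_{t-h}$, the variable $\ip{x(t)}{\nu}$ is within $vh$ of a Gaussian variable with variance $\sigma^2h$. The event therefore has probability $O(\sqrt h)$ for all small $h$, and so has probability zero. Fubini's theorem gives the claim.
\end{proof}

\begin{rem}
Let $Z=0$ and $\mu=0$. At almost every time with $\psi=0$, the functions $q$ and $x/|x|$ agree and have the same derivative, and the derivative of $x/|x|$ is zero. Hence $u=0$ at almost all such times. For $n=2$, Corollary~\ref{cor:unique}b) thus recovers all three cases of the feedback law of \citet{MS2022}, with either direction of turn allowed at $\psi=\pi$.
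\end{rem}

\subsection{Necessity of the Noise Assumption}

We now show that Assumption~\ref{as:unimodal} cannot be weakened within the class of L\'evy processes.

\begin{thm}
\label{thm:converse}
Let $n\ge2$ and $\mu=0$, and let $Z$ be a L\'evy process that is not isotropic unimodal. Then there are $v,\omega,H,\varepsilon>0$, an initial state, and a Lipschitz payoff $\Phi$ depending only on $r(H)$, such that
\[
\E\Phi(s)\le V(\Phi)-\varepsilon
\]
for every play that obeys \eqref{eq:law} or uses the sampled law with any period. Each such play also fails to maximize $\Prob(T\le H)$ for some continuous radius with $\rho(0)>|x_0|$.

Consequently, the conclusions of Theorem~\ref{thm:main} hold for a L\'evy process $Z$ and all parameter values if and only if $Z$ is isotropic unimodal.
\end{thm}

\begin{proof}
\emph{Choice of the payoff.} We claim that there are $H>0$, a point $x_0\ne0$, and a smooth, compactly supported function $f(x)=\bar f(|x|)$ with $\bar f$ nondecreasing, such that
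\[
g\triangleq\E\nabla f(x_0+Z(H))
\]
is not a nonnegative multiple of $x_0$. Suppose otherwise, and take $-f$ to be a radially nonincreasing mollifier. The probability density $x\mapsto-\E f(x+Z(H))$ then has, at each $x\ne0$, a gradient that is a nonpositive multiple of $x$. Spheres are connected, so this density is radial and nonincreasing. As the mollifier shrinks, the corresponding distributions converge weakly to that of $-Z(H)$.

The distributions of the form in Assumption~\ref{as:unimodal} are exactly those of products $RY$, where $Y$ is uniform on the unit ball and $R\ge0$ is independent of $Y$. This class is closed under weak limits, because tightness of $RY$ implies tightness of $R$. So $Z(H)$ belongs to it for every $H$. This contradiction proves the claim.

Let $\Phi(s)\triangleq\bar f(r(H))$, with $\bar f$ extended as a constant to negative arguments. This is a Lipschitz payoff. Put
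\[
q_0\triangleq\frac{x_0}{|x_0|},\qquad e\triangleq\frac{g}{|g|},\qquad c\triangleq\ip{g}{e-q_0}>0 .
\]
Let $C_1$ and $C_2$ bound the norms of $\nabla f$ and $\nabla^2f$, and set $\alpha\triangleq c/(8C_1)\le1/4$. Choose $\tau\in(0,H/2)$ so small that the event
\[
\mathcal E\triangleq\Bigl\{\tau+\sup_{t\le\tau}|Z(t)|\le|x_0|\sin\alpha\Bigr\}
\]
has probability at least $1-\alpha/2$. Finally, let $\ell\triangleq\alpha\tau/2$ and $\omega\triangleq\pi/\ell$, and take $v\le1$.

\emph{The law keeps the heading near $q_0$.} On $\mathcal E$, we have $x(t)\ne0$ and $\angle(x(t),q_0)\le\alpha$ for $t\le\tau$. We check that $\angle(q(t),q_0)\le\alpha$ for these times too. For the sampled law, this holds because the spherical cap of radius $\alpha$ is geodesically convex. For \eqref{eq:law}, note that whenever $\alpha<\angle(q,q_0)<\pi/2$, we have $0<\psi<\pi$ and
\[
\ip{x^\perp}{q_0}/r=\cos\angle(x,q_0)-\cos\psi\,\cos\angle(q,q_0)>0 .
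\]
Thus $\ip{q}{q_0}$ increases at almost all such times, and $q$ cannot leave the cap. In both cases it follows that $\E|q(t)-q_0|\le2\alpha$ for $t\le\tau$.

\emph{A better play.} On the same probability space, define a heading $\tilde q$ as follows. Turn from $q_0$ to $e$ during $[0,\ell]$, and hold $e$ until time $\tau$. Turn to $q(\tau)$ during $[\tau,\tau+\ell]$, and afterwards put $\tilde q(t)=q(t-\ell)$. This heading is adapted and turns at rate at most $\omega$, so it defines a play $(\tilde x,\tilde q)$. The two turns and the omitted part of $q$ on $[H-\ell,H]$ contribute an error of at most $4\ell$ to its integral. Hence
\[
\int_0^H(\tilde q-q)\,dt=\tau(e-q_0)+\chi,\qquad
\E|\chi|\le2\alpha\tau+4\ell=\frac{\tau c}{2C_1}.
\]
Taylor's formula about $x_0+Z(H)$ now gives
\[
\E f(\tilde x(H))-\E f(x(H))\ge v\tau c-vC_1\E|\chi|-C_2v^2H^2\ge\frac{v\tau c}{2}-C_2v^2H^2 .
\]
For small $v$, the right side is a positive number $\varepsilon$ that does not depend on the play. This proves the first assertion.

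\emph{Escape probabilities.} Since $\bar f(r)=\bar f(0)+\int_0^\infty\one\{r\ge\rho_1\}\bar f'(\rho_1)\,d\rho_1$, there is some $\rho_1>0$ with $\Prob(\tilde r(H)\ge\rho_1)>\Prob(r(H)\ge\rho_1)$. Take $\rho(t)=\rho_1+j|H-t|$. As $j\to\infty$, the event $\{T\le H\}$ decreases to $\{\max\{r(H-),r(H)\}\ge\rho_1\}$, and likewise for the second play. A L\'evy process is almost surely continuous at the fixed time $H$. Hence $\Prob(\tilde T\le H)>\Prob(T\le H)$ and $\rho(0)>|x_0|$ for large $j$.
\end{proof}

\section{Geometric Interpretation}
\label{sec:geo}

The order behind Theorem~\ref{thm:main} is easiest to picture from the vehicle. The center of the ball is at distance $r$, and $a$ is the signed distance by which it lies behind the vehicle along the heading. One state is better than another if the center is both farther away and farther behind. The value respects this comparison.

\begin{cor}
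\label{cor:order}
Under Assumption~\ref{as:unimodal}, the value $V(\Phi)$ of a Lipschitz payoff depends on the initial state only through $(r(0),a(0))$, and it is nondecreasing in both coordinates.
\end{cor}

\begin{proof}
By \eqref{eq:sampled} and Theorem~\ref{thm:main}b), $V(\Phi)$ is the limit of $U_0(x_0,q_0)$ along grids that do not depend on the initial state. Each function $U_0$ is monotone by Lemma~\ref{lem:dp}.
\end{proof}

The polar coordinates $(r,\psi)$ do not give such an order. For example, take $Z=0$, $\mu=0$, a constant radius and $\psi(0)=\pi$. As $\omega\to0$, the minimum escape time tends to $(\rho+r(0))/v$. A larger range at the same angle is then a disadvantage.

The order in $(r,a)$ survives noise and pursuit because it depends only on the mirror between two positions. For a common heading, two positions are comparable exactly when one of the closed half-spaces bounded by their perpendicular bisector has two properties: its interior misses the origin, and motion along the heading never leaves it. Every point of that half-space is then at least as good as its mirror image, which is \eqref{eq:reflect}. From the better position, unimodal noise favors the better point of each mirror pair. From the worse position, the pursuer can reach either the same point as it could from the better one, or its worse image. \citet{MS2022} use a related reflection, in the line along the initial heading, to locate the exit point of the noiseless planar problem.

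\section{Illustrative Examples}
\label{sec:examples}

\paragraph{Disturbances.}
Let $Z(t)=W(\Lambda(t))$, where $\Lambda$ is a subordinator independent of $W$. Then $Z(t)$ is a mixture of centered isotropic Gaussian distributions, so Assumption~\ref{as:unimodal} holds. This covers Brownian turbulence, isotropic Gaussian gusts arriving at Poisson times, and isotropic stable noise, including the Cauchy process, which has no mean. The vehicle need not know which of these is present, nor the values of $\mu$ and $\rho$, since none of them appears in \eqref{eq:law}.

In contrast, Theorem~\ref{thm:converse} applies to a nonzero steady wind and to Brownian noise whose covariance is not a multiple of the identity. It also applies to Poisson gusts of one fixed length in uniformly random directions. This last process is isotropic, but its distribution gives positive mass to a sphere. Rotational symmetry alone is therefore not enough.

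\paragraph{Criteria.}
Several criteria other than escape time are payoffs. One is the negative exposure $-\int_0^H\varphi(r(t))\,dt$, for any bounded, continuous, nonincreasing $\varphi$. Another is the indicator of $\{\inf_{t\le H}r(t)\ge\rho_c\}$, the event that a separation $\rho_c$ is maintained. This gives a noisy, finite-horizon relative of the suicidal pedestrian game of \citet{ETP2015}. A third is the indicator that the vehicle both maintains this separation on $[0,H]$ and escapes by time $H$. Under Assumption~\ref{as:unimodal}, a play obeying \eqref{eq:law} attains the minimax level of all of them together, so there is no trade-off among these objectives.

\section{Conclusions and Future Work}
\label{sec:conclusion}

Among L\'evy disturbances of the position, the isotropic unimodal ones are exactly those for which the turn-away law is optimal, in the sense of Theorem~\ref{thm:main}, for all parameters and all monotone payoffs. This holds in every dimension $n\ge2$ and against a pursuer with any speed bound. We have not proved that exact closed-loop solutions exist for jump noise, or against every pursuer in the absence of noise. In those cases Theorem~\ref{thm:main}a) covers whichever solutions exist, and Theorem~\ref{thm:main}b) provides an implementation. Noise in the heading, and stochastic escape from regions other than balls, are not covered by our argument and are natural next problems.

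\begin{thebibliography}{99}

\bibitem[Anderson et~al.(2013)]{ABMT2013}
R.~P. Anderson, E.~Bakolas, D.~Milutinovi\'c and P.~Tsiotras (2013).
Optimal feedback guidance of a small aerial vehicle in a stochastic wind.
\emph{Journal of Guidance, Control, and Dynamics}, 36.

\bibitem[Bene\v{s}(1976)]{Benes1976}
V.~E. Bene\v{s} (1976).
Full ``bang'' to reduce predicted miss is optimal.
\emph{SIAM Journal on Control and Optimization}, 14.

\bibitem[Braun et~al.(2024)]{BMS2024}
P.~Braun, T.~L. Molloy and I.~Shames (2024).
Prying pedestrian surveillance-evasion: Minimum-time evasion from an agile pursuer.
arXiv:2411.19376.

\bibitem[Braun et~al.(2026)]{BCMS2026}
P.~Braun, D.~Coutinho, T.~L. Molloy and I.~Shames (2026).
Semi-explicit solutions to the prying-pedestrian surveillance-evasion differential game and extensions to two pursuers.
arXiv:2607.21087.

\bibitem[Brock and Solynin(2000)]{BS2000}
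F.~Brock and A.~Yu. Solynin (2000).
An approach to symmetrization via polarization.
\emph{Transactions of the American Mathematical Society}, 352, 1759--1796.

\bibitem[Burchard and Schmuckenschl\"ager(2001)]{BuS2001}
A.~Burchard and M.~Schmuckenschl\"ager (2001).
Comparison theorems for exit times.
\emph{Geometric and Functional Analysis}, 11, 651--692.

\bibitem[Dubins(1957)]{Dubins1957}
L.~E. Dubins (1957).
On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents.
\emph{American Journal of Mathematics}, 79, 497--516.

\bibitem[Exarchos et~al.(2015)]{ETP2015}
I.~Exarchos, P.~Tsiotras and M.~Pachter (2015).
On the suicidal pedestrian differential game.
\emph{Dynamic Games and Applications}, 5.

\bibitem[Fleming and Souganidis(1989)]{FS1989}
W.~H. Fleming and P.~E. Souganidis (1989).
On the existence of value functions of two-player, zero-sum stochastic differential games.
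\emph{Indiana University Mathematics Journal}, 38, 293--314.

\bibitem[Ikeda and Watanabe(1977)]{IW1977}
N.~Ikeda and S.~Watanabe (1977).
A comparison theorem for solutions of stochastic differential equations and its applications.
\emph{Osaka Journal of Mathematics}, 14.

\bibitem[Kamae et~al.(1977)]{KKO1977}
T.~Kamae, U.~Krengel and G.~L. O'Brien (1977).
Stochastic inequalities on partially ordered spaces.
\emph{Annals of Probability}, 5, 899--912.

\bibitem[Karatzas and Shreve(1991)]{KaS1991}
I.~Karatzas and S.~E. Shreve (1991).
\emph{Brownian Motion and Stochastic Calculus}, 2nd edition. Springer.

\bibitem[Krasovskii and Subbotin(1988)]{KS1988}
N.~N. Krasovskii and A.~I. Subbotin (1988).
\emph{Game-Theoretical Control Problems}. Springer.

\bibitem[Molloy and Shames(2022)]{MS2022}
T.~L. Molloy and I.~Shames (2022).
Minimum-time escape from a circular region for a Dubins car.
arXiv:2211.01706. Published in \emph{IFAC-PapersOnLine}.

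\bibitem[Pachter and Yavin(1981)]{PY1981}
M.~Pachter and Y.~Yavin (1981).
A stochastic homicidal chauffeur pursuit-evasion differential game.
\emph{Journal of Optimization Theory and Applications}, 34.

\bibitem[Ruiz(2025)]{Ruiz2025}
U.~Ruiz (2025).
Minimum time strategies for a differential drive robot escaping from a circular detection region.
arXiv:2501.18899.

\bibitem[Watanabe(1983)]{Watanabe1983}
T.~Watanabe (1983).
The isoperimetric inequality for isotropic unimodal L\'evy processes.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 63, 487--499.

\bibitem[Weintraub et~al.(2024)]{WVP2024}
I.~E. Weintraub, A.~Von Moll and M.~Pachter (2024).
Minimum time escape from a circular region of a Dubins car.
In \emph{IEEE National Aerospace and Electronics Conference (NAECON)}, 34--37.

\bibitem[Weintraub et~al.(2025)]{W2025}
I.~E. Weintraub et~al. (2025).
Min-time escape of a Dubins car from a polygon.
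In \emph{American Control Conference}, 382--388.

\end{thebibliography}

\end{document}
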